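# Time Separation versus Delay in Optimal Switching with Short Lags

Claude

*Autonomous unpublished manuscript*

## Abstract

A power plant needs time to change its operating regime. Optimal switching models express this either as a *delay*, where orders take effect after a lag $\delta$, or as a *time separation*, where orders take effect at once but must be $\delta$ apart. Separation has been proposed as a tractable substitute for delay. We ask what share of the cost of delay it captures.

We answer this as $\delta\to0$, for finitely many regimes whose reward rates are continuous Itô processes with nondegenerate spreads, a third moment bound and negligible triple ties. Switching costs are zero or proportional to $\delta^{3/2}$. Whenever delay has a nonzero first-order cost, the limiting share is at most a universal constant $\kappa^*\in(0.203,\,0.209)$. It equals $\kappa^*$ if switching is free and the plant starts in its best regime. The constant comes from an explicit solution of the Brownian switching problem with separation. This solution is determined by the limiting law of the largest real eigenvalue of a real Gaussian matrix.

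# Chapter 1. Introduction

This paper studies the value lost by a plant that cannot change regime instantly. In his thesis on tolling agreements, Ludkovski [10, Section 4.1.1] describes the ramping time of a plant as a delay. Since pending orders make that model hard to handle, he approximates it by locking the plant for a time $\delta$ after each switch. He notes that this is a milder constraint, but does not quantify the difference. We ask: *how much of the cost of delay survives the substitution?*

One might expect the answer to depend on the price model. For short lags and free switching, within the class of models described in the abstract, it does not. If the plant starts in its best regime, a delay $\delta$ costs $\delta\,\mathbb E\Lambda_T+o(\delta)$, where $\Lambda$ is a local time carried by the instants at which the two best regimes are tied. A separation $\delta$ costs $\kappa^*\delta\,\mathbb E\Lambda_T+o(\delta)$. The lock-up must therefore be almost five times as long as the delay it represents. Switching costs of order $\delta^{3/2}$ widen the gap: they leave the first-order cost of delay unchanged and reduce that of separation.

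The main difficulty is that the operator can adapt to a lock-up. She develops a hysteresis band even when switching is free, and she may have to reverse a decision the moment a lock-up ends, possibly many times in a row. These reversals are described by a Hankel operator with Gaussian kernel. Its Fredholm determinants give both the optimal band and the loss.

Chapter 2 sets up the problem and reviews earlier work. Chapter 3 solves the Brownian case. Chapter 4 proves a joint first-order expansion in switching costs, separation and delay. Chapter 5 evaluates $\kappa^*$ and concludes.

# Chapter 2. Problem Setup

## 2.1 Rewards and Assumptions

Fix a horizon $T$ and a filtered probability space satisfying the usual conditions, with a multidimensional Brownian motion $W$. Regime $i\in\{0,\dots,M-1\}$ pays at the rate $\psi_i(t)$, where $\psi_i(0)$ is deterministic and

$$d\psi_i=a_i\,dt+\sigma_i\cdot dW .$$

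Write $s_{ij}\triangleq|\sigma_i-\sigma_j|$ for the volatility of a spread. No Markov property is needed.

**Assumption 1.** *The processes $a_i,\sigma_i$ are adapted and continuous, $s_{ij}>0$ for $i\ne j$, and $\mathbb E\Gamma_T^3<\infty$, where*

$$\Gamma_t\triangleq 1\vee\sup_{r\le t}\max_{i\neq j}\big(|a_i|+|\sigma_i|+1/s_{ij}\big)(r).$$

Let $\psi^*\triangleq\max_i\psi_i$, and let $i^*(t)$ be the smallest maximizer. By the occupation time formula, ties occupy zero Lebesgue time. Repeated use of Tanaka's formula gives

$$d\psi^*=a_{i^*}\,dt+\sigma_{i^*}\cdot dW+d\Lambda,\qquad\Lambda_0=0. \tag{2.1}$$

The process $\Lambda$ is continuous and nondecreasing, and grows only when the maximum is tied. While $i$ and $j$ are the two best regimes, $d\Lambda$ is half the local time measure of $\psi_i-\psi_j$ at zero. The Burkholder–Davis–Gundy inequality gives $\Lambda_T\in L^3$, so $\mathbb E[\Gamma_T^2\Lambda_T]<\infty$.

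**Assumption 2.** *Almost surely, $d\Lambda$ gives no mass to the times at which three or more regimes attain the maximum.*

This is automatic for two regimes. Both assumptions hold when $X$ is a nondegenerate exponential Ornstein–Uhlenbeck process and $\psi_i=A_i\cdot X+\text{const}$, with distinct vectors $A_i$ no three of which are collinear. Indeed, triple ties then lie on smooth manifolds of codimension two, which are polar. Examples 4.1, 4.2 and 4.4 of [10] are thus covered.

## 2.2 Control Problem

A strategy is an adapted càdlàg regime process $u$, equal to a given $i_0$ before time zero, with finitely many switching times $\tau_1<\tau_2<\cdots$ in $[0,T)$. A switch from $i$ to $j$ costs $C_{ij}\ge0$, where $C_{ii}=0$ and the triangle inequality holds. For $\rho\in\{0,1\}$ and $\theta\ge0$, the value with separation $\rho\delta$ and delay $\theta\delta$ is

$$J_\delta^{\rho,\theta}\triangleq\sup_{u:\ \tau_{k+1}\ge\tau_k+\rho\delta}\mathbb E\Big[\int_0^T\psi_{u_{t-\theta\delta}}(t)\,dt-\sum_kC_{u_{\tau_k-},u_{\tau_k}}\Big].$$

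The two models of [10] are $J^{0,1}_\delta$ and $J^{1,0}_\delta$. Our benchmark is the strip of options $V\triangleq\mathbb E\int_0^T\psi^*dt$.

In time $\delta$ a spread moves by about $\sqrt\delta$, so the amount at stake in one lock-up is of order $\delta^{3/2}$. Except in Remark 2 we therefore take

$$C_{ij}=c_{ij}\,\delta^{3/2}\quad\text{with fixed }c_{ij}\ge0. \tag{2.2}$$

When exactly two regimes $i,j$ attain the maximum at time $t$, define the normalized cost

$$\chi_t\triangleq\frac{c_{ij}+c_{ji}}{2s_{ij}(t)}.$$

By Assumption 2, this defines $\chi$ for $d\Lambda$-almost every $t$.

## 2.3 Relation to Existing Literature

Lemma 4 of [10] shows that the discretized switching value tends to the strip as costs vanish. Without any lag, the cube-root law for the hysteresis band is due to Dixit [7]. The case $\rho=\theta=0$ of our expansion is a version of his law and serves only as a baseline.

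Entry and exit with implementation lags have been analyzed by Bar-Ilan and Strange [2], Costeniuc, Schnetzer and Taschini [6], and Zhang [13], among others. The closest general framework is that of Bruder and Pham [3]. They allow both a decision lag and an execution delay in impulse control, and characterize the value by a system of PDEs. Separation also appears as the refraction time of swing options [5], and as the busy period of the channel in the sampling problem of Sun, Polyanskiy and Uysal [11], where a threshold rule is optimal. Zhong [14] computes the first-order cost of holding actions fixed in jump control. We know of no earlier explicit solution of the switching problem with separation, or of a sharp comparison with delay.

We borrow two techniques. Reducing a small-friction problem to a long-run Brownian one is well established; see Cai, Rosenbaum and Tankov [4]. The resolvent identities of Section 3.1 are of a kind familiar from Tracy and Widom [12], Ferrari and Spohn [8], and Baik and Bothner [1]. For local times and martingale inequalities we refer to [9].

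# Chapter 3. The Brownian Spread

## 3.1 The Switching Boundary

Consider two regimes, a standard Brownian spread and $\delta=1$. Suppose that the operator switches whenever she is free to do so and the other regime leads by at least $b$. If she switches at a lead $x$, then at the end of the lock-up the lead $y$ of the abandoned regime has density $\phi(x+y)$, where $\phi$ is the standard normal density. She switches back at once if $y\ge b$. This suggests the operator

$$H_bh(x)\triangleq\int_b^\infty\phi(x+y)h(y)\,dy,\qquad x,b\ge0 .$$

It maps continuous functions of polynomial growth to smooth functions that decay faster than exponentially. Its norm on bounded functions is at most $1/2$. Hence $1\pm H_b$ is invertible, by a Neumann series, on continuous functions of polynomial growth.

Put $n\triangleq(1-H_b)^{-1}x$, so that $n(x)>x$. Let $\Phi_0\triangleq\phi$ and $\Phi_{m+1}(x)\triangleq\int_x^\infty\Phi_m$. Define

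$$I_m\triangleq2\int_b^\infty\Phi_m(b+y)n(y)\,dy,\qquad
\hat\kappa(b)\triangleq b^2-I_1,\qquad \hat c(b)\triangleq\tfrac23b^3-bI_1-I_2. \tag{3.1}$$

Section 3.2 will show that $b$ is the long-run optimal threshold for the switching cost $\hat c(b)$, and that $\hat\kappa(b)$ is the loss per unit of $\Lambda$. Without separation the terms $I_m$ are absent, and the threshold and loss at cost $c$ are

$$b_0(c)\triangleq(3c/2)^{1/3},\qquad\kappa_0(c)\triangleq(3c/2)^{2/3}.$$

Finally, with Fredholm determinants taken on $L^2(b,\infty)$, set

$$\alpha(b)\triangleq\frac{\det(1-H_b)}{\det(1+H_b)},\qquad\beta(b)\triangleq b+\int_b^\infty\big(1-\alpha(y)^2\big)dy .$$

Let $F(t)$ be the limit, as $N\to\infty$, of the probability that an $N\times N$ matrix of independent real standard Gaussians has no real eigenvalue above $\sqrt N+t$. Baik and Bothner [1, Theorem 1.11] prove that $F(t)=\det(1-S)$ on $L^2(t,\infty)$, where $S$ has kernel $e^{-(x+y)^2/4}/(2\sqrt\pi)$. After rescaling, this reads $\det(1-H_b)=F(\sqrt2\,b)$.

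**Theorem 1.**

*(i) We have*

$$\hat\kappa(b)=b^2-2\int_b^\infty\Big(\frac{\beta(y)}{\alpha(y)^2}-y\Big)dy,\qquad
\hat c(b)=\frac23b^3-2\int_b^\infty\Big(\frac{\beta(y)^2}{\alpha(y)^2}-y^2\Big)dy .$$

*For each $c\ge0$, the equation $\hat c(b)=c$ has a unique root $b_1(c)>0$.*

*(ii) Put $\kappa_1(c)\triangleq\hat\kappa(b_1(c))$ and $\Pi\triangleq\kappa_1-\kappa_0$. Then $\Pi$ is continuous, positive and strictly decreasing on $[0,\infty)$, and*

$$\Pi(c)\sim\frac{\exp\big(-2(3c/2)^{2/3}\big)}{6\sqrt{2\pi}\,c}\qquad\text{as }c\to\infty .$$

*(iii) The function $1/\alpha$ is the unique solution of*

$$y''(b)+2y(b)\,\frac{d^2}{db^2}\log F(\sqrt2\,b)=0,\qquad y(\infty)=1.$$

*Proof.* Write $H=H_b$, and introduce

$$p\triangleq(1-H)^{-1}1,\qquad\tilde p\triangleq(1+H)^{-1}1,\qquad\zeta_\pm\triangleq(1\mp H)^{-1}\phi(b+\cdot).$$

These functions are differentiable in $b$ by the resolvent identity. Put $Q_\pm\triangleq\zeta_\pm(b)$ and $Q\triangleq Q_++Q_-$. The standard formula for the derivative of a Fredholm determinant with respect to an endpoint gives $\frac d{db}\log\det(1\mp H)=\pm Q_\pm$. Thus $\alpha'=Q\alpha$, and $\alpha(\infty)=1$.

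Direct differentiation and integration by parts give

$$(\partial_bH)h=-h(b)\phi(b+\cdot),\qquad\partial_x(Hh)=-h(b)\phi(b+\cdot)-H\partial_xh. \tag{3.2}$$

Applying these rules to the equations defining $p,\tilde p,n$, we obtain

$$\begin{aligned}
\partial_bp&=-p(b)\zeta_+,&\partial_b\tilde p&=\tilde p(b)\zeta_-,&\partial_bn&=-n(b)\zeta_+,\\
\partial_xp&=-p(b)\zeta_-,&\partial_x\tilde p&=\tilde p(b)\zeta_+,&\partial_xn&=\tilde p-n(b)\zeta_- .
\end{aligned}$$

Along the diagonal $x=b$, the total derivatives of these three functions are therefore $-Qp(b)$, $Q\tilde p(b)$ and $\tilde p(b)-Qn(b)$. As $b\to\infty$, the quantities $p(b)-1$, $\tilde p(b)-1$ and $n(b)-b$ vanish faster than exponentially. Integrating from infinity yields

$$p(b)=1/\alpha,\qquad\tilde p(b)=\alpha,\qquad n(b)=\beta/\alpha. \tag{3.3}$$

Since $p>1$, we have $0<\alpha<1$ and $\beta>b$.

(i) Let $P_r$ be the Brownian semigroup, and set

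$$f(z)\triangleq2\int_b^\infty(z-y)^+n(y)\,dy,\qquad R(z)\triangleq\hat c-\hat\kappa z+\tfrac13z^3+P_1f(-z). \tag{3.4}$$

Here $P_1f(-z)=2\int_b^\infty\Phi_2(z+y)n(y)\,dy$. Consequently $R''=2z+2Hn=2n$ on $[0,\infty)$, and (3.1) says exactly that $R(b)=R'(b)=0$. It follows that $f=R\,\mathbf 1_{[b,\infty)}$ and

$$R=\hat c-\hat\kappa z+\tfrac13z^3+HR\quad\text{on }[0,\infty).$$

Differentiate in $b$. The boundary term vanishes because $R(b)=0$, so $\partial_bR=\hat c'p-\hat\kappa'n$.

Differentiating the identity $R(b)=0$ now gives $\hat c'p(b)=\hat\kappa'n(b)$. With the formulas for $\partial_xp$ and $\partial_xn$, this implies $\partial_z\partial_bR=-\hat\kappa'\tilde p$. Differentiating $R'(b)=0$ then gives $\hat\kappa'\tilde p(b)=2n(b)$. By (3.3),

$$\hat\kappa'=2\beta/\alpha^2,\qquad\hat c'=2\beta^2/\alpha^2. \tag{3.5}$$

The integral formulas follow, since $bI_1$ and $I_2$ vanish at infinity. The root exists and is unique because $\hat c(0)<0$, $\hat c'>0$ and $\hat c(\infty)=\infty$.

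(ii) For $c>0$ we have $\Pi'(c)=1/\beta(b_1)-1/b_0$. Since $\hat c(b)<\frac23b^3$, we have $\beta(b_1)>b_1>b_0$, so $\Pi'<0$.

As $b\to\infty$, $n(y)/y\to1$ uniformly in $y\ge b$, and $\Phi_m(x)\sim\phi(x)/x^m$. Hence $I_m\sim\phi(2b)/(2b)^m$. Taylor's formula gives

$$\kappa_0(\hat c(b))=b^2-I_1-I_2/b+O(I_1^2).$$

Therefore $\Pi(\hat c(b))\sim\phi(2b)/(4b^3)$. The same expansion shows that $b_1^2-b_0^2\to0$, which gives the stated equivalent. Positivity follows because $\Pi$ decreases strictly to zero.

(iii) Put $m_\pm\triangleq(1\mp H)^{-1}\phi'(b+\cdot)$. By (3.2),

$$\partial_b\zeta_\pm=m_\pm\mp Q_\pm\zeta_\pm,\qquad\partial_x\zeta_\pm=m_\mp\mp Q_\pm\zeta_\mp .$$

Thus $Q_+'-Q_-'=-Q^2$, and

$$(1/\alpha)''=(Q^2-Q')/\alpha=-2Q_+'/\alpha .$$

This is the stated equation. Since $\beta'=\alpha^2$, a second solution is $\beta/\alpha$. It is unbounded, which proves uniqueness. ∎

The universal constant is $\kappa^*\triangleq\Pi(0)=\max\Pi$.

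## 3.2 Verification

Fix $\rho\in\{0,1\}$ and $c\ge0$, and write $b=b_\rho(c)$ and $\kappa=\kappa_\rho(c)$. Define $f$ by (3.4), replacing $n(y)$ by $y$ if $\rho=0$, and put

$$R(z)\triangleq c-\kappa z+\tfrac13z^3+P_\rho f(-z).$$

In both cases $f$ is nonnegative, nondecreasing and convex. Also, $R$ is convex on $[0,\infty)$, with $R(b)=R'(b)=0$ and $f=R\,\mathbf 1_{[b,\infty)}$.

Let $r\in[0,\rho]$ be the remaining lock-up time and $z$ the lead of the other regime. Our candidate for the relative loss is

$$w(r,z)\triangleq\kappa z^++v(r,z),\qquad v(r,z)\triangleq P_rf(z)-\tfrac13(z^+)^3 .$$

In this section, $K$ denotes constants that are uniform for $c$ in bounded sets.

**Lemma 1.** *For all $z$ we have $c+w(\rho,-z)\ge w(0,z)$, with equality if $z\ge b$. Moreover, with derivatives taken almost everywhere,*

$$|w-rz^+|\le K,\qquad|w_z|\le\mathbf 1_{z>0}+Ke^{-|z|},\qquad|v_{zz}|\le Ke^{-|z|}.$$

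*Proof.* The difference $c+w(\rho,-z)-w(0,z)$ equals $R(z)-f(z)$. It vanishes on $[b,\infty)$. On $[0,b]$, convexity gives $0\le R\le R(0)$. It remains to show that $R(-z)\ge0$ for $z>0$. We have

$$R(-z)=2c+P_\rho f(z)+P_\rho f(-z)-R(z).$$

If $z\ge b$, then $R(z)=f(z)\le P_\rho f(z)$ by Jensen's inequality. If $z<b$, then $R(z)\le R(0)=c+P_\rho f(0)\le c+P_\rho f(z)$. In either case $R(-z)\ge0$.

For the estimates, let $f_\infty(z)\triangleq c-\kappa z+z^3/3$. For $z\ge b$ we have $(f-f_\infty)(z)=P_\rho f(-z)$. So, on the whole line, $f-f_\infty$ and its first two derivatives are bounded by $Ke^{-z}$, while $f$ and its first two derivatives are bounded by $Ke^z$. The operators $P_r$, $r\le1$, preserve bounds of this form. The estimates follow because $w=c+rz+P_r(f-f_\infty)$ for $z>0$, and $w=P_rf$ for $z<0$. ∎

We need the verification for spreads that are only approximately Brownian. Let $S\le S'$ be bounded stopping times, and let $Y$ be a continuous Itô process with $Y_S$ integrable. Suppose that on $[S,S')$ its drift $\mu$ and variance rate $\nu$ satisfy

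$$|\mu|\le\eta,\qquad|\nu-1|\le\eta,\qquad\text{where }0\le\eta\le1/8.$$

Let $\lambda_t$ be half the local time of $Y$ at zero accumulated since $S$.

Consider a strategy $\xi$ with values $\pm1$ that makes $N$ switches in $[S,S')$, at least $\rho$ apart, and none at $S'$. Put $Z\triangleq-\xi Y$. Let $r_t$ be the remaining lock-up time, which is zero before the first switch. The loss is $L\triangleq\int_S^{S'}Z^+dt+cN$. The *threshold rule* switches as soon as $r=0$ and $Z\ge b$.

**Lemma 2.** *Every such strategy satisfies*

$$(1+K\eta)\,\mathbb EL+\mathbb E[r_{S'}Z_{S'}^+]\ge(\kappa-K\eta)\,\mathbb E\lambda_{S'}-K. \tag{3.6}$$

*If $b>0$, the threshold rule satisfies*

$$(1-K\eta)\,\mathbb EL\le(\kappa+K\eta)\,\mathbb E\lambda_{S'}+K. \tag{3.7}$$

*Proof.* We have $\frac12v_{zz}=\frac12P_rf''-z^+$, and $v_r=\frac12P_rf''$ for $r>0$. The function $v$ is $C^{1,2}$ for $r>0$ and continuous up to $r=0$, where it has a Lipschitz derivative in $z$. Between switches, the Itô–Tanaka formula therefore gives

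$$dw(r_t,Z_t)+Z_t^+dt=\kappa\,d\lambda_t+\tfrac12f''(Z_t)\mathbf 1_{r_t=0}\,dt+\tfrac12(\nu_t-1)v_{zz}\,dt+w_z\,dZ_t .$$

A switch moves the state from $(0,z)$ to $(\rho,-z)$. Adding these jumps, we find

$$\begin{aligned}
L+w(r_{S'},Z_{S'})-w(0,Z_{S-})={}&\kappa\lambda_{S'}+\tfrac12\int_S^{S'}f''(Z_t)\mathbf 1_{r_t=0}\,dt\\
&+\sum_k(R-f)(Z_{\tau_k-})+\mathcal E+\mathcal M .
\end{aligned}$$

Here $\mathcal M$ is a stochastic integral with bounded integrand, so it has mean zero. The term $\mathcal E$ collects the contributions of $\mu$ and $\nu-1$. By Lemma 1 and the inequality $\mathbf 1_{z>0}\le e^{-|z|}+z^+$,

$$|\mathcal E|\le K\eta\int_S^{S'}\big(e^{-|Y_t|}+Z_t^+\big)dt .$$

The Itô–Tanaka formula for $e^{-|Y|}$, together with $\nu/2-|\mu|\ge1/4$, gives

$$\mathbb E\int_S^{S'}e^{-|Y_t|}dt\le8\,\mathbb E\lambda_{S'}+4 .$$

The terms containing $f''$ and $R-f$ are nonnegative, and both vanish under the threshold rule. Taking expectations and using $|w-rz^+|\le K$ proves both claims. ∎

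**Remark 1.** Take two regimes with a standard Brownian spread, $\delta=1$ and $C_{01}=C_{10}=c$. Then

$$\big|V-J_1^{1,0}-\kappa_1(c)\,\mathbb E\Lambda_T\big|\le K$$

for every horizon and starting point, and the threshold rule is optimal up to an additive constant. To see this, take $\eta=0$ and use (3.7) on $[0,T)$ and (3.6) on $[0,(T-1)^+)$. By Jensen's inequality, the terminal term in (3.6) is at most the expected loss in the last unit of time. That unit contributes at most one to $\mathbb E\Lambda_T$.

# Chapter 4. The Short-Lag Expansion

## 4.1 Main Result

**Theorem 2.** *Suppose that Assumptions 1 and 2 and the scaling (2.2) hold. For $\rho\in\{0,1\}$ and $\theta\ge0$,*

$$\lim_{\delta\to0}\frac{V-J_\delta^{\rho,\theta}}{\delta}
=\mathbb E\int_0^T\Big[\big(\tfrac32\chi_t\big)^{2/3}+\rho\,\Pi(\chi_t)+\theta\Big]d\Lambda_t+\theta\big(\psi^*(0)-\psi_{i_0}(0)\big).$$

Thus delay adds to the other frictions at first order, while separation interacts with the switching costs through $\Pi$. Subtracting the cases of the theorem and using Theorem 1(ii) answers our question.

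**Corollary 1.** *Under the same hypotheses, suppose that the denominator on the right below is positive. Then*

$$\lim_{\delta\to0}\frac{J^{0,0}_\delta-J^{1,0}_\delta}{J^{0,0}_\delta-J^{0,1}_\delta}
=\frac{\mathbb E\int_0^T\Pi(\chi_t)\,d\Lambda_t}{\mathbb E\Lambda_T+\psi^*(0)-\psi_{i_0}(0)}\le\kappa^* .$$

*Equality holds if all switching costs vanish and $i_0$ is a best regime at time zero.*

To prove Theorem 2, we cover most of $d\Lambda$ by windows on which Lemma 2 applies, and control the remaining times by a cruder strategy. Delay is treated last.

For a strategy $u$, write $q_t\triangleq\psi^*(t)-\psi_{u_t}(t)\ge0$ for its regret. Its loss on a set of times $A$ is

$$\mathcal L(u;A)\triangleq\int_Aq_t\,dt+\sum_{\tau_k\in A}C_{u_{\tau_k-},u_{\tau_k}}.$$

We also use the modulus

$$\omega_\delta\triangleq2\max_i\sup_{|t-t'|\le\delta}|\psi_i(t)-\psi_i(t')|,$$

which satisfies $\mathbb E\omega_\delta\to0$ by dominated convergence. Constants denoted by $K_0$ depend only on $M$ and $\max c_{ij}$.

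## 4.2 Localization

**Lemma 3.** *For every $\epsilon>0$ there is a constant $B$ with the following property. For every $\eta\in(0,1/8]$ there are a finite deterministic partition $(t_m)$ of $[0,T]$, a number $\gamma>0$, and stopping times $S_m\in[t_m,t_{m+1}-\gamma]$ such that the windows $\mathcal W_m\triangleq[t_m,S_m)$ satisfy (i) and (ii).*

*(i) Each nonempty window has an $\mathcal F_{t_m}$-measurable label $(i,j,s)$, drawn from a finite set, with $s\ge1/B$. On the window, $i$ and $j$ are the two best regimes, $\Gamma\le B$, and $|s_{ij}^2/s^2-1|\le\eta$.*

*(ii) $\mathbb E\int_{[0,T]\setminus\bigcup_m\mathcal W_m}\Gamma^2\,d\Lambda\le\epsilon$.*

*Proof.* Choose $B$ with $\mathbb E[\Gamma_T^2\Lambda_T;\,\Gamma_T\ge B]<\epsilon/2$. Divide $[0,T]$ into $\bar m$ equal blocks. If $\Gamma_{t_m}\ge B$, let $S_m=t_m$. Otherwise let $i,j$ be two best regimes at $t_m$, and let $s$ be $s_{ij}(t_m)$ rounded up to a multiple of $1/\bar m$. End the window at $t_{m+1}-\gamma$, or earlier as soon as one of the inequalities

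$$\Gamma<B,\qquad|s_{ij}^2/s^2-1|<\eta,\qquad\psi_l<\psi_i\wedge\psi_j\quad(l\ne i,j)$$

fails. This gives (i).

First take $\gamma=0$. On $\{\Gamma_T<B\}$, continuity shows that each $t<T$ with exactly two maximizers lies in a window for all large $\bar m$. By Assumption 2 and dominated convergence, (ii) holds with strict inequality for some $\bar m$. Since $\Lambda$ is continuous, it still holds for small $\gamma>0$. ∎

On a window with label $(i,j,s)$, rescale the spread as

$$Y_t\triangleq\frac{(\psi_i-\psi_j)(\delta t)}{s\sqrt\delta}. \tag{4.1}$$

Its variance rate is within $\eta$ of one, and its drift is bounded by $2B^2\sqrt\delta\le\eta$ for small $\delta$. Half its local time over the window is $\Lambda(\mathcal W_m)/(s\sqrt\delta)$, and losses are measured in units of $s\delta^{3/2}$.

Switches between $i$ and $j$ alternate. Up to an error $O(\delta^{3/2})$ per window, we may therefore charge each of them the normalized cost $\chi^m\triangleq(c_{ij}+c_{ji})/(2s)$. Lemma 2 then applies separately on each of the finitely many events that fix the label. Since $\chi^m\le B\max c_{ij}$, its constant $K$ depends on $B$ but not on $\eta$.

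The function $\kappa_\rho$ is uniformly continuous on bounded sets, and $\kappa_\rho(\chi_t)\le K_0\Gamma_t^2$. Setting $\Theta(T)\triangleq\mathbb E\int_0^T\kappa_\rho(\chi)\,d\Lambda$, we obtain

$$\limsup_{\eta\to0}\Big|\mathbb E\sum_m\kappa_\rho(\chi^m)\Lambda(\mathcal W_m)-\Theta(T)\Big|\le K_0\epsilon. \tag{4.2}$$

Outside the windows we use the *coarse rule*: switch to $i^*$ as soon as $q\ge\sqrt\delta$ and at least $\delta$ has passed since the last switch.

**Lemma 4.** *Run the coarse rule between stopping times $S\le S'\le T$, starting unlocked in any regime. Then, uniformly in $S,S'$ and that regime,*

$$\mathbb E\mathcal L(u;[S,S'))\le K_0\,\delta\,\mathbb E\int_S^{S'}\Gamma^2d\Lambda+o(\delta).$$

*Proof.* Let $h=\sqrt\delta\le1$. Put $G(x)=x-x^2/(2h)$ for $x\le h$, and $G(x)=h/2$ for $x\ge h$. Between switches, (2.1) gives

$$dq=(a_{i^*}-a_u)\,dt+(\sigma_{i^*}-\sigma_u)\cdot dW+d\Lambda .$$

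Both coefficients vanish for almost every $t$ with $q_t=0$. When $q_t>0$, the volatility is at least $1/\Gamma_t$. Each switch lowers $G(q)$ by $h/2$.

Since $0\le G(q)\le h/2$ and $\Gamma$ is continuous and nondecreasing, integration by parts gives

$$\int_{[S,S')}\Gamma^2\,dG(q)\ge-h\Gamma_T^2/2 .$$

Expand the left side by Itô's formula. Its stochastic integral has mean zero because $\mathbb E\Gamma_T^3<\infty$. Hence

$$\frac1{2h}\,\mathbb E\int_S^{S'}\mathbf 1_{0<q<h}\,dt+\frac h2\,\mathbb E\sum_{\tau_k\in[S,S')}\Gamma_{\tau_k}^2\le D, \tag{4.3}$$

where

$$D\triangleq\mathbb E\int_S^{S'}\Gamma^2d\Lambda+2\,\mathbb E\Big[\Gamma_T^3\sum_l\int_0^T\mathbf 1_{0<\psi^*-\psi_l<h}\,dt\Big]+\frac h2\,\mathbb E\Gamma_T^2 .$$

The last two terms tend to zero and do not depend on $S,S'$.

By (4.3), the expected regret accumulated while $q<h$ is at most $2\delta D$, and the expected switching costs are at most $K_0\delta D$.

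The remaining regret is accumulated during lock-ups, each of which starts with $q=0$. By the Burkholder–Davis–Gundy inequality, the lock-up starting at $\tau_k$ contributes at most

$$K_0\,\delta^{3/2}\,\mathbb E\big[\Gamma_{(\tau_k+\delta)\wedge T};\ \tau_k<S'\big].$$

Since $\tau_k+\delta\le\tau_{k+1}$, the sum of these bounds is at most $K_0\delta^{3/2}\,\mathbb E[\Gamma_T+\sum_k\Gamma_{\tau_k}]$. By (4.3), this is at most $K_0\delta D+o(\delta)$. ∎

## 4.3 Proof of Theorem 2

Let $\mathcal R_\delta(T)$ be the infimum of $\mathbb E\mathcal L(u;[0,T))$ over strategies with separation $\rho\delta$. Thus $\mathcal R_\delta(T)=V-J_\delta^{\rho,0}$. Steps 1 and 2 show that

$$\mathcal R_\delta(T)/\delta\to\Theta(T). \tag{4.4}$$

In both steps the windows are held fixed while $\delta\to0$.

**Step 1: lower bound.** Let $u$ be any strategy with separation $\rho\delta$. On a window with label $(i,j,s)$, let $\tilde u_t$ be whichever of $i,j$ the strategy $u$ has used most recently in $[t_m,t]$. If it has used neither, let $\tilde u_t=i$.

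Each switch of $\tilde u$ is a switch of $u$ into the same regime, so $\tilde u$ respects the separation. Its regret is at most that of $u$, because $i,j$ are the two best regimes. By the triangle inequality, its switching costs exceed those of $u$ by at most the cost of its first switch. We apply (3.6) to $\tilde u$, rescaled by (4.1).

Consider the terminal term in (3.6). If $\tilde u$ has a remaining lock-up $r\delta>0$ at $S_m$, then $u$ is in the same regime and must stay there for that time. In the original units, the term is therefore

$$r\delta\,q_{S_m}\le\int_{S_m}^{S_m+\delta}q_t\,dt+\delta\omega_\delta .$$

For $\delta<\gamma$, the intervals $[t_m,S_m+\delta)$ are disjoint and lie in $[0,T)$. Summing over them gives, uniformly in $u$,

$$(1+K\eta)\,\mathbb E\mathcal L(u;[0,T))\ge\delta\,\mathbb E\sum_m\big(\kappa_\rho(\chi^m)-K\eta\big)\Lambda(\mathcal W_m)-o(\delta).$$

Let $\delta\to0$, then $\eta\to0$, then $\epsilon\to0$. By (4.2), $\liminf\mathcal R_\delta(T)/\delta\ge\Theta(T)$.

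**Step 2: upper bound.** We may assume that $c_{ij}>0$ for $i\ne j$, so that all thresholds are positive. Indeed, adding a small constant to these costs can only increase $\mathcal R_\delta$, and $\Theta$ is continuous in the costs by dominated convergence.

On each of the successive intervals $[t_m,S_m)$ and $[S_m,t_{m+1})$, carry out the following instructions until the interval ends.

1. Wait until at least $\delta$ has passed since the last switch, if there was one.
2. Move to $i^*$ if necessary, and hold that regime for a time $\delta$.
3. Inside a window, follow the threshold rule with threshold $s\sqrt\delta\,b_\rho(\chi^m)$. Outside, follow the coarse rule.

This strategy is admissible, and each of its switches is into a best regime. During instructions 1 and 2, the current regime was best at most $\delta$ earlier, so $q\le\omega_\delta$. These instructions thus cost at most $2\delta\omega_\delta+K_0\delta^{3/2}$ per interval. Their total expected cost is $o(\delta)$.

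For instruction 3, we use (3.7), Lemma 4 and Lemma 3(ii). For small $\eta$ they give

$$\limsup_{\delta\to0}\frac{\mathcal R_\delta(T)}\delta\le\frac{\mathbb E\sum_m\big(\kappa_\rho(\chi^m)+K\eta\big)\Lambda(\mathcal W_m)}{1-K\eta}+K_0\epsilon .$$

Letting $\eta\to0$ and then $\epsilon\to0$ completes the proof of (4.4).

**Step 3: delay.** Put $\Delta=\theta\delta$ and $T'=T-\Delta$. Switches from time $T'$ onward earn nothing and can be discarded. Since $u_t$ is $\mathcal F_t$-measurable,

$$\mathbb E\,\psi_{u_t}(t+\Delta)=\mathbb E\Big[\psi_{u_t}(t)+\int_t^{t+\Delta}a_{u_t}(t')\,dt'\Big].$$

By continuity and dominated convergence, uniformly in $u$,

$$\mathbb E\int_0^T\psi_{u_{t-\Delta}}(t)\,dt=\Delta\psi_{i_0}(0)+\mathbb E\int_0^{T'}(\psi_u+\Delta a_u)\,dt+o(\delta).$$

Similarly, $V=\mathbb E\int_0^{T'}\psi^*dt+\Delta\,\mathbb E\psi^*(T)+o(\delta)$. Evaluate $\mathbb E\psi^*(T)$ by (2.1). The difference between $V$ and the delayed value of $u$ is then

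$$\mathbb E\mathcal L(u;[0,T'))+\Delta\big(\mathbb E\Lambda_T+\psi^*(0)-\psi_{i_0}(0)\big)+\Delta\,\mathbb E\int_0^{T'}(a_{i^*}-a_u)\,dt+o(\delta). \tag{4.5}$$

For any $\epsilon\in(0,1)$ and almost every $t$,

$$\Delta|a_{i^*}-a_u|\le\epsilon q+2\Delta\Gamma_T\sum_l\mathbf 1\{0<\psi^*-\psi_l<2\Delta\Gamma_T/\epsilon\}.$$

So the third term of (4.5) is bounded in absolute value by $\epsilon\,\mathbb E\mathcal L(u;[0,T'))+o(\delta)$, uniformly in $u$.

Finally, $\mathcal R_\delta$ is nondecreasing in the horizon and $\Theta$ is continuous. Applying (4.4) at fixed horizons close to $T$ therefore gives $\mathcal R_\delta(T')/\delta\to\Theta(T)$. Take the infimum over $u$ in (4.5), and let $\delta\to0$ and then $\epsilon\to0$. Since $\kappa_\rho=\kappa_0+\rho\Pi$, the theorem follows. ∎

**Remark 2.** Suppose instead that the costs $C_{ij}$ are fixed, and that the problem without lags has an optimal strategy $u$ whose number of switches $N$ is square integrable. Then separation has no first-order cost: $J^{0,0}_\delta-J^{1,0}_\delta=o(\delta)$.

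Indeed, let a second operator move to the current regime of $u$ whenever she is unlocked. By the triangle inequality, she pays no more than $u$ for switching. She differs from $u$ only within time $\delta$ after one of its switches, and only on the event $A_\delta$ that two of those switches are less than $\delta$ apart. Her expected shortfall is at most

$$2\delta\,\mathbb E\big[N\max_i\sup_t|\psi_i(t)|;\ A_\delta\big].$$

This is $o(\delta)$, because $A_\delta$ decreases to a null set.

# Chapter 5. Numerical Values and Conclusion

## 5.1 The Constant

**Proposition 1.** *We have $0.203<\kappa^*<0.209$ and $0.580<b_1(0)<0.583$.*

*Proof.* Take $b=0.58$, and evaluate each $\Phi_m$ at $2b$ unless another argument is shown. To six decimals,

$$\Phi_0=0.203571,\qquad\Phi_1=0.123024,\qquad\Phi_1(2\sqrt2\,b)=0.050452 .$$

The recursion $m\Phi_{m+1}=\Phi_{m-1}-2b\Phi_m$ gives $\Phi_2\approx0.06086$, $\Phi_3\approx0.02621$ and $\Phi_4\approx0.01015$. For $U_m\triangleq\int_{2b}^\infty\Phi_m(y)^2dy$, integration by parts gives

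$$\begin{aligned}
U_1&=2\Phi_0\Phi_1-2b\Phi_1^2-\Phi_1(2\sqrt2\,b)/\sqrt\pi\approx0.004068,\\
U_2&=\tfrac23\big(\Phi_1\Phi_2-U_1-b\Phi_2^2\big)\approx0.000848 .
\end{aligned}$$

Let $h\triangleq H_bx=b\Phi_1(b+\cdot)+\Phi_2(b+\cdot)$. On $[b,\infty)$, the function $H_bh$ is decreasing and $H_b$ has supremum norm $\Phi_1$. The Neumann series therefore gives, on that interval,

$$0\le n-x-h\le\frac{H_bh(b)}{1-\Phi_1}=\frac{\frac b2\Phi_1^2+\Phi_1\Phi_2-U_1}{1-\Phi_1}<0.009 .$$

Substituting into (3.1), we find

$$\begin{aligned}
0&\le I_1-\big(\Phi_1+2bU_1+\Phi_2^2\big)\le0.018\,\Phi_2,\\
0&\le I_2-\big(2b\Phi_3+2\Phi_4+b\Phi_2^2+2U_2\big)\le0.018\,\Phi_3 .
\end{aligned}$$

Thus $I_1\in[0.1314,0.1326]$ and $I_2\in[0.0545,0.0551]$. It follows that $\hat\kappa(0.58)\in[0.2038,0.2050]$ and $-0.002<\hat c(0.58)<0$. For $b\ge0.58$, (3.5) gives $\hat c'>2(0.58)^2$ and $0<\hat\kappa'<\hat c'/0.58$. Integrating up to the root of $\hat c$ proves both claims. ∎

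**Example 5.1.** In Example 4.1 of [10], the spread has volatility $20$, the switching cost is $0.3$ and the separation is $\delta=0.02$. These values give $\chi\approx5.3$, for which the asymptotic formula in Theorem 1(ii) gives $\Pi(\chi)\approx4\times10^{-6}$. The expansion thus suggests that this lock-up represents almost none of the cost of an equally long delay. This evaluates the limiting formula and is not an error bound at that value of $\delta$.

## 5.2 Conclusion and Future Research

Under Assumptions 1 and 2, with costs that are zero or proportional to $\delta^{3/2}$, time separation captures less than 21% of any nonzero first-order cost of an equal delay. Theorem 2 also provides a correction. For a plant that starts in its best regime, subtracting $\delta\,\mathbb E\Lambda_T$ from the undelayed value gives the delayed value up to $o(\delta)$. By (2.1), this correction is the expectation

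$$\delta\,\mathbb E\Big[\psi^*(T)-\psi^*(0)-\int_0^Ta_{i^*}\,dt\Big],$$

which can be simulated without solving a control problem.

Three extensions remain open. We have not treated price jumps. Unequal minimum up and down times should lead to a coupled pair of Hankel operators. Finally, outside the Brownian case of Remark 1, we have no rate of convergence in Theorem 2.
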